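# On the Exponent of Apply for Reduced SDDs over Every Class of Vtrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced (canonical) Sentential Decision Diagrams have no polytime `Apply` function in general, yet they have one on bounded vtrees. We settle all remaining classes of vtrees, in the usual setting where the inputs and the output respect the same vtree. The *overhang* of a vtree is the largest $k$ such that some subtree has at least $k$ variables inside it and at least $k$ to its right. A class supports a polytime `Apply` if and only if its overhang is bounded, and this holds if and only if its reduced SDDs are at most polynomially smaller than OBDDs. For each class of bounded overhang with arbitrarily large vtrees, we identify the optimal exponent $e$. On inputs of sizes $n$ and $m$, `Apply` takes time $O((nm)^e)$, and outputs of size $(nm)^{e-\varepsilon}$ occur for every $\varepsilon>0$. The exponent is $1$ exactly for bounded vtrees. Otherwise it is at least $2.465\ldots$, a value attained by placing one variable to the right of a right-linear vtree. All lower bounds are unconditional.

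## Introduction

Bottom-up compilers build a representation of a knowledge base by repeated calls to an `Apply` function, which combines two representations with a Boolean operator. On Ordered Binary Decision Diagrams (OBDDs) of sizes $n$ and $m$, a call takes time $O(nm)$ and returns a canonical result (Bryant 1986). Sentential Decision Diagrams (SDDs) replace the variable order of an OBDD by a tree of variables, called a vtree (Darwiche 2011). Reduced SDDs are also canonical, and they can be exponentially smaller than OBDDs (Xue, Choi, and Darwiche 2012; Bova 2016).

Van den Broeck and Darwiche (2014) proved two results about `Apply` on reduced SDDs. Its output can be exponentially large on vtrees of the form $((\mathbf X,\mathbf Y),\mathbf Z)$ with three large parts. On the other hand, it takes time $O(nm)$ on *bounded* vtrees, whose left subtrees contain a bounded number of variables. They asked whether bounded vtrees still allow an exponential saving over OBDDs with the same left-to-right variable order.

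Later work has compared reduced SDDs with other languages, studied operands that respect different vtrees (Kahdian et al. 2027), and designed another canonical language with a polytime `Apply` (Capelli et al. 2026). To our knowledge, the gap between the two results above has remained. Neither covers left-linear vtrees, for example, or a right-linear vtree with one further variable on its right.

We close this gap using one parameter, the overhang. On *every* vtree of large overhang $k$, conjoining a literal can take a reduced SDD from size $k^{O(1)}$ to size $2^{\Omega(k)}$. When the overhang is bounded, the standard `Apply` algorithm with compression runs in polytime, and we determine its exponent. The exponent is the optimal value in an entropy inequality, and it also measures how much the SDDs can save over left-to-right OBDDs.

Three consequences follow. The $O(nm)$ bound holds for bounded vtrees and for no other class. A polytime `Apply` nevertheless exists on further classes, including one where reducing an SDD can take exponential time. Finally, no restriction on vtrees gives reduced SDDs both a polytime `Apply` and a superpolynomial saving over OBDDs. In particular, the question above has a negative answer.

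## Background

Bold capitals denote sets of variables, and bold lower-case letters denote their instantiations. We write $f|\mathbf x$ for conditioning, $[\,\cdot\,]$ for the truth value of a statement, and $\mathrm{ite}(Q,f,g)$ for $(Q\wedge f)\vee(\neg Q\wedge g)$. Equivalent functions are identified. Logarithms and the entropy $H$ are in base 2.

### Reduced SDDs and Apply

A *vtree* is a full, ordered binary tree whose leaves are variables. An internal node $v$ has children $v^l$ and $v^r$. We write $\mathbf V_v$ for the variables under $v$. We write $\mathbf L_v$ and $\mathbf R_v$ for the variables before and after them in the left-to-right order. The *overhang* of the vtree is
$$\max_v\ \min(|\mathbf V_v|,|\mathbf R_v|).$$
A class of vtrees is *bounded* if $|\mathbf V_{v^l}|$ is bounded by one constant throughout the class.

Let $g$ be a function of $\mathbf V_v$, and group the instantiations $\mathbf x$ of $\mathbf V_{v^l}$ by the function $g|\mathbf x$. Each group gives an *element* $(p,s)$. The *prime* $p$ has the group as its models, and the *sub* $s$ is the common function $g|\mathbf x$. These elements form the *compressed partition* of $g$ at $v$. The *home* of a nonconstant function is the lowest vtree node containing all variables on which it depends.

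The *reduced SDD* of $f$ has a node for $f$ and, recursively, nodes for the primes and subs of the compressed partition at its home. Constants and literals are terminal, and equal functions share a node. This is the unique compressed and trimmed SDD of $f$ (Darwiche 2011). We let $\operatorname{size}(f)$ be one plus its total number of elements, so that literals have size 1. The SDD is unchanged if we *prune* the vtree, that is, delete variables on which $f$ does not depend and contract nodes with one child.

A call `Apply`$(f,g,\circ)$ returns at once if its operands together involve at most one variable, or if its result is cached. Otherwise it works *at* the lowest node $v$ containing the variables of both operands:

1. It takes the compressed partitions of both operands at $v$. For an operand $f$ over $\mathbf V_{v^l}$, this requires $\neg f$, which is computed by `Apply`$(f,\top,\oplus)$.
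2. It conjoins each pair of primes. When the conjunction is consistent, it combines the two subs by $\circ$.
3. It disjoins primes that have equal subs, trims the result, and returns its unique node.

All conjunctions, disjunctions and combinations are recursive calls. Table lookups and lowest-common-ancestor queries have unit cost. Throughout the paper, the inputs and output of an operation respect the same vtree.

### Views

We need an explicit description of the functions that occur in a reduced SDD. Walk from the root of the vtree to $v$. Whenever the walk enters a left child, the variables under its right sibling form a *block*. The blocks $\mathbf B_1,\dots,\mathbf B_d$ of $v$, listed from the top, partition $\mathbf R_v$. The sequence $(|\mathbf B_1|,\dots,|\mathbf B_d|)$ is the *profile* of $v$.

For functions $g(\mathbf X,\mathbf B)$ and $h(\mathbf B)$, define
$$g^h(\mathbf x)=[\,g|\mathbf x=h\,].$$
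For a tuple $\mathbf h=(h_1(\mathbf B_1),\dots,h_d(\mathbf B_d))$, let $g^{\mathbf h}=(\cdots(g^{h_1})^{h_2}\cdots)^{h_d}$. This operation commutes with conditioning on variables outside the blocks. The *views* of $f$ at $v$ are the functions $(f|\mathbf a)^{\mathbf h}$, where $\mathbf a$ instantiates $\mathbf L_v$ and $\mathbf h$ ranges over all tuples for the blocks of $v$.

**Lemma 1.** *Fix a vtree and a function $f$.*

*(a) The views at $v^r$ are the functions $g|\mathbf x$, and the views at $v^l$ are the functions $g^h$. Here $g$ is a view at $v$, $\mathbf x$ instantiates $\mathbf V_{v^l}$, and $h$ is a function of $\mathbf V_{v^r}$.*

*(b) Every nonconstant node of the reduced SDD is a view at its home. Every view is a constant, a node, or the negation of a node.*

*(c) If there are $w$ distinct views in total, then $w\le 4\operatorname{size}(f)$ and $\operatorname{size}(f)\le 1+w^2$. Views and their negations have size at most $2\operatorname{size}(f)$.*

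*Proof.* Moving to $v^r$ adds $\mathbf V_{v^l}$ to the left variables. Moving to $v^l$ appends the block $\mathbf V_{v^r}$. This gives (a). Apart from $\bot$, the views at the children of $v$ are therefore the primes and subs of the views at $v$.

For (b), $f$ is the view at the root. A view that depends only on the variables of one child is also a view at that child, since it equals $g^\top$ or $g|\mathbf x$. The first claim follows by induction from the root. So does the second. Indeed, if a view $g$ at $v$ has home $v$, then $g$ and $\neg g$ have the same primes and opposite subs. Otherwise, its primes and subs at $v$ are among $g,\neg g,\top,\bot$.

For (c), the SDD has at most $2\operatorname{size}(f)-1$ nodes, which bounds $w$. Each element is determined by its node and its prime, and both are views. Finally, the nodes, their negations and the constants are closed under taking primes and subs. Together they have at most twice as many elements as the SDD. ∎

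**Lemma 2.** *On any vtree, a function of $D$ variables has size at most $16^D$.*

*Proof.* Assume $D\ge2$ and prune the vtree to these variables. For a view $g$ at $v$, let $\mu(g)$ be the smaller of its numbers of models and non-models over $\mathbf V_v$. The subs of $g$ have total $\mu$ at most $\mu(g)$.

The primes have total $\mu$ at most $2\mu(g)$. To see this, negate $g$ if necessary so that it has $\mu(g)$ models. The primes with consistent subs then have at most $\mu(g)$ models together, and the remaining prime is the complement of their union.

Hence the views at any node have total $\mu$ at most $2^{D-1}\mu(f)\le4^{D-1}$, so at most $4^{D-1}$ of them are nonconstant. There are $D-1$ internal nodes, and a partition has at most $2^{D-1}$ elements. ∎

## Vtrees Without a Polytime Apply

We first show that a large subtree with a few variables on its right causes a blowup, whatever the shape of the vtree. The constants in this section are absolute.

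**Theorem 3.** *Let $t,b\ge1$. Suppose a vtree has a node $v$ with $|\mathbf V_v|\ge 8\cdot2^tb$ and $|\mathbf R_v|\ge3t$. Then there are a function $f$ and a literal $\ell$, both over $\mathbf V_v\cup\mathbf R_v$, such that $f$ has size $2^{O(t+b)}$, while $f|\ell$ and $f\wedge\ell$ have size at least $2^{2^tb}/8$.*

A *$(t,b)$-tree* is a complete decision tree of depth $t$ whose leaves hold functions of at most $b$ variables. We find a function with such a tree that is hard on the subtree at $v$. We then hide it inside a small SDD. Theorem 3 follows by applying the next lemma to the subtree at $v$, and Lemma 5 to the resulting function.

**Lemma 4.** *On any vtree with at least $8\cdot 2^tb$ variables, some function $g$ with a $(t,2b)$-tree has size at least $2^{2^tb}/4$.*

*Proof.* Put $K=2^tb$. Take $t$ address variables $\mathbf A$ and two arrays $\mathbf X,\mathbf Y$, each with $2^t$ entries of $b$ variables. Let
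$$g=[\mathbf X_{\mathbf A}=\mathbf Y_{\mathbf A}].$$
Querying $\mathbf A$ gives a $(t,2b)$-tree. By Lemma 1(c), it suffices to place the variables so that $g$ has $2^K$ views.

A lowest node $u$ with at least $3K$ variables has fewer than $6K$. Hence $|\mathbf L_u|\ge K$ or $|\mathbf R_u|\ge K$.

If $|\mathbf L_u|\ge K$, place $\mathbf X$ in $\mathbf L_u$ and place $\mathbf A,\mathbf Y$ in $\mathbf V_u$. The $2^K$ functions $g|\mathbf x$ are distinct. They are views at $u$, obtained by taking every $h_j=\top$.

Otherwise, place $\mathbf A$ in $\mathbf R_u$. Choose $u'$ below $u$ with $K\le|\mathbf V_{u'}|<2K$. Place $\mathbf X$ in $\mathbf V_{u'}$ and $\mathbf Y$ in $\mathbf V_u\setminus\mathbf V_{u'}$. Taking every $h_j=\top$ shows that $\forall\mathbf A\,g=[\mathbf X=\mathbf Y]$ is a view at $u$.

Now fix $\mathbf y$ and walk from $u$ to $u'$. At a right step, condition the passed variables of $\mathbf Y$ on their values in $\mathbf y$. At a left step, let $h$ be the term asserting those values. Either step replaces the passed variables in $[\mathbf X=\mathbf Y]$ by their values. Thus all $2^K$ functions $[\mathbf X=\mathbf y]$ are views at $u'$. ∎

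Van den Broeck and Darwiche (2014) and Bova (2016) hide a hard function by splitting it into easy primes, which they keep apart with distinct subs. That method needs a large block: a block of one variable allows only four primes. We extend it by revealing the path in a decision tree gradually, one block at a time.

**Lemma 5.** *Suppose $g(\mathbf V_v)$ has a $(t,b)$-tree, $t\ge1$, and $|\mathbf R_v|\ge3t$. Then there are a function $f(\mathbf V_v,\mathbf R_v)$ of size $2^{O(t+b)}$ and a variable $W\in\mathbf R_v$ such that $f|\neg W$ and $f\wedge\neg W$ have size at least $\operatorname{size}(g)/2$. Moreover, $g$ is obtained from $f$ by conditioning.*

*Proof.* Let $a_1,\dots,a_t$ be the successive answers in the decision tree, regarded as functions of $\mathbf V_v$. In both cases below, we prune all variables that the construction does not mention.

*Case 1: some block of $v$ has more than $t$ variables.* Choose $W,Z_1,\dots,Z_t$ in that block, and let
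$$f=g\oplus\Big(W\wedge\bigoplus_{l=1}^t a_lZ_l\Big).$$
The root has at most $2^{t+1}$ primes, one for each value of $(a_1,\dots,a_t,g)$. Each prime depends on at most $t+b$ variables, and each sub on at most $t+1$. Lemma 2 gives the size bound. Both $f|\neg W=g$ and $f\wedge\neg W=g\wedge\neg W$ have $g$ as a view, so Lemma 1(c) applies.

*Case 2: every block has at most $t$ variables.* Choose $W\in\mathbf B_1$ and $U\in\mathbf B_2$. The later blocks contain at least $t$ variables. Choose $Z_1,\dots,Z_t$ among them, numbered so that earlier blocks come first. Define
$$F_i=g\oplus\bigoplus_{l>i}a_lZ_l,\qquad F=F_0.$$

We first bound the size of $F$, pruning $U$ and $W$ for the moment. The path to $v$ then consists of at most $t$ left steps. Consider a node on this path whose blocks contain exactly $Z_1,\dots,Z_i$. We claim that each view there has the following form, for some string $c\in\{0,1\}^i$, constants $\delta_1,\dots,\delta_i$, and $G\in\{\bot,\top,F_i,\neg F_i\}$:
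$$
\begin{cases}
\delta_l&\text{if } l\le i \text{ is the first index with } a_l\ne c_l,\\
G&\text{if } (a_1,\dots,a_i)=c.
\end{cases}\tag{1}
$$

The claim holds at the root. Suppose the next block is $Z_{i+1},\dots,Z_j$, and take a function $h$ of that block. Each constant branch of (1) remains constant under $h$. If $G$ is constant, we extend $c$ arbitrarily and give all new branches the same value.

Otherwise, fix all variables outside the block. Then $G$ becomes an affine function of the block, with coefficients $a_{i+1},\dots,a_j$ and constant term $F_j$ or $\neg F_j$. If $h$ is not affine, then $G^h=\bot$, and we proceed as for a constant. If $h$ is affine, extend $c$ by its coefficients. Then $G^h$ is false when one of the new answers disagrees with $c$. When they all agree, it is $F_j$ or $\neg F_j$. This proves the claim.

Each node on the path therefore has at most $4^{t+1}$ views, and the nodes above $v$ contribute $2^{O(t)}$ elements. At $v$ we have $i=t$. A view there depends only on the variables along the decision path $c$ and in its leaf, so it has size at most $16^{t+b}$. By Lemma 1, $\operatorname{size}(F)=2^{O(t+b)}$.

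Now put $E=\neg Z_1\wedge\dots\wedge\neg Z_t$ and
$$f=\mathrm{ite}(U,\ E\oplus W,\ F).$$
The primes at the root are among
$$U\wedge E,\quad U\wedge\neg E,\quad \neg U\wedge F,\quad \neg U\wedge\neg F.$$
Their primes are among $E,\neg E,F,\neg F$. Hence $\operatorname{size}(f)=2^{O(t+b)}$. Setting $U$ and all $Z_l$ to false gives $g$.

Finally, both $f|\neg W$ and $f\wedge\neg W$ have the view $\mathrm{ite}(U,E,F)$ at the left child of the root. Taking $h=\top$ on the block $\{U\}$ gives the view $E\wedge F=E\wedge g$. On each remaining block, take the conjunction of its negative literals. The resulting view is $g$, and Lemma 1(c) applies. ∎

The same lemma separates these SDDs from OBDDs.

**Theorem 6.** *On every vtree of sufficiently large overhang $k$:*

*(a) some function of size $k^{O(1)}$ has size $2^{\Omega(k)}$ after conditioning on, or conjoining with, one literal;*

*(b) some function of size $k^{O(1)}$ needs OBDDs of size $2^{\Omega(k)}$ under every variable order.*

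*Proof.* For (a), use Theorem 3 with $b=1$ and $t=\lfloor\log(k/8)\rfloor$.

For (b), we use a variant of the indirect storage access function (Breitbart, Hunt, and Rosenkrantz 1995). Let $D=2^s$ be the largest power of two not exceeding $k/2$. Divide $D$ data variables into groups of $2s$, leaving fewer than $2s$ over. Another $3s$ selector variables suffice to name a group and $s$ of its variables; unused codes name an arbitrary choice. The function $g$ reads the selector, reads the named variables as an index, and returns the data variable with that index. It has a $(4s,1)$-tree.

Cut any variable order after the first $D/4$ data variables. The groups cover at least $D/2$ variables, so some group has $s$ variables after the cut. Fix the selector to name them. The $2^{D/4}$ instantiations of the data before the cut now give distinct subfunctions. Hence every OBDD for $g$ has at least $2^{D/4}$ nodes.

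Apply Lemma 5 at a node attaining the overhang. The resulting $f$ has size $k^{O(1)}$. It inherits the OBDD lower bound because conditioning does not enlarge an OBDD. ∎

For example, a left-linear vtree on $N$ variables has overhang $\lfloor N/2\rfloor$. Both conclusions hold there, although every partition has at most four elements.

## Vtrees With a Polytime Apply

We now turn to bounded overhang. The cost of `Apply` will depend on how many functions $f|\mathbf a$ can exist when $f$ has few views.

### The Exponent of a Profile

Fix blocks $\mathbf B_1,\dots,\mathbf B_d$ with profile $\sigma$ and union $\mathbf R$. Call a Boolean function $\varphi(\mathbf R)$ a *label*. Each tuple $\mathbf h$ turns a label into a single bit $\varphi^{\mathbf h}$. These bits together determine $\varphi$, because at each step $g$ is determined by the family of all $g^h$.

The *exponent* $e(\sigma)$ is the minimum of $\sum_{\mathbf h}w_{\mathbf h}$ over all nonnegative weights such that every random label satisfies
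$$H(\varphi)\le\sum_{\mathbf h}w_{\mathbf h}\,H(\varphi^{\mathbf h}).\tag{2}$$
Unit weights satisfy (2), and a uniformly random constant label forces a total weight of at least 1. Hence $1\le e(\sigma)\le2^{2^{|\mathbf R|}}$. The empty profile has exponent 1.

For a word $s=s_1s_2\cdots$ of labels, write $s^{\mathbf h}=s_1^{\mathbf h}s_2^{\mathbf h}\cdots$. For a set $S$ of words of equal length, write $S^{\mathbf h}=\{s^{\mathbf h}:s\in S\}$. The first part of the next lemma follows the usual proof of Shearer's inequality (Chung et al. 1986). The second generalizes the extremal example of Kane and Tao (2017).

**Lemma 7.** *Fix a profile $\sigma$, and let $e=e(\sigma)$.*

*(a) If $|S^{\mathbf h}|\le n$ for all $\mathbf h$, then $|S|\le n^e$.*

*(b) Fix $0<\varepsilon<1$. For all large $q$, there is a set $S$ of words of length $O(q)$ with*
$$|S|\ge2^{(e-\varepsilon)q}q^{-O(1)}\qquad\text{and}\qquad|S^{\mathbf h}|\le2^qq^{O(1)}\ \text{ for all }\mathbf h.$$
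*This set is defined by cutting the positions into $O(1)$ intervals and prescribing how often each label occurs in each interval.*

*Proof.* For (a), draw $s$ uniformly from $S$ and take optimal weights. Applying (2) to the conditional distributions gives
$$H(s_i\mid s_{<i})\le\sum_{\mathbf h}w_{\mathbf h}H(s_i^{\mathbf h}\mid s_{<i})\le\sum_{\mathbf h}w_{\mathbf h}H(s_i^{\mathbf h}\mid s_{<i}^{\mathbf h}).$$
Summing over $i$ yields $\log|S|\le\sum_{\mathbf h}w_{\mathbf h}H(s^{\mathbf h})\le e\log n$.

For (b), the nonnegative weight vectors of total at most $e-\varepsilon$ form a compact set. Each violates (2) for some random label, and violation is an open condition. Hence finitely many random labels $\varphi_1,\dots,\varphi_p$ exclude all of these vectors. Minimizing the total weight subject to these $p$ instances of (2) is a feasible linear program of value at least $e-\varepsilon$. By duality, there are $\lambda_1,\dots,\lambda_p\ge0$ with
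$$\sum_i\lambda_iH(\varphi_i)\ge e-\varepsilon,\qquad\sum_i\lambda_iH(\varphi_i^{\mathbf h})\le1\ \text{ for all }\mathbf h.$$

Let interval $i$ contain exactly $\lfloor q\lambda_i\Pr(\varphi_i=\psi)\rfloor$ occurrences of each label $\psi$. By Stirling's formula,
$$\log|S|=q\sum_i\lambda_iH(\varphi_i)\pm O(\log q).$$
A word of $S^{\mathbf h}$ has a prescribed number of ones in each interval. The same estimate therefore gives $\log|S^{\mathbf h}|\le q+O(\log q)$. ∎

For profiles with one block, the exponent has a closed form. Let $H_2$ be the binary entropy function, and put
$$c(M)=\frac{\log M}{H_2(1/M)}=\Big(1-\frac{(M-1)\ln(M-1)}{M\ln M}\Big)^{-1}.$$
We use the following bound, proved for $M=3$ by Kane and Tao (2017) and for all $M\ge3$ by Ivanisvili (2017, Corollary 2). *In a finite collection $\mathcal X$ of sets, at most $|\mathcal X|^{c(M)}$ tuples $(A_1,\dots,A_{M-1},A)\in\mathcal X^M$ have $A$ equal to the disjoint union of $A_1,\dots,A_{M-1}$.*

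**Lemma 8.** *If the first block of $\sigma$ has $z$ variables, then $e(\sigma)\ge c(2^{2^z})\ge c(4)=2.465\ldots$. The first inequality is an equality when $\sigma$ has only one block.*

*Proof.* Let $M=2^{2^z}$, and draw $\varphi$ uniformly from the $M$ functions of $\mathbf B_1$. Each bit $\varphi^{\mathbf h}$ is determined by $[\varphi=h_1]$, so its entropy is at most $H_2(1/M)$. Thus (2) forces $e(\sigma)\ge c(M)$. The first formula for $c$ shows that it increases with $M\ge2$.

Now suppose there is one block, and take $S$ from Lemma 7(b). Describe a word by the position sets of the first $M-1$ labels and the complement of the position set of the last. These sets lie in a collection of size at most $M2^qq^{O(1)}$, and the last is the disjoint union of the others. So $|S|\le(M2^qq^{O(1)})^{c(M)}$. Letting $q\to\infty$ and then $\varepsilon\to0$ gives $e(\sigma)\le c(M)$. ∎

### The Upper Bound

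**Theorem 9.** *Let $k\ge\max(r,1)$ and $e\ge1$. Call a vtree node large if it has more than $k$ variables. Suppose every large node $v$ has $|\mathbf R_v|\le r$ and a profile of exponent at most $e$. For functions $f,g$ of sizes $n,m$, and a constant $C_r$ depending only on $r$:*

*(a) the left-to-right OBDD of $f$ has size at most $C_r2^{O(k)}n^e$;*

*(b) the reduced SDD of $f\circ g$ can be computed in time $C_r2^{O(k)}(nm)^e$.*

*For constant $k$, the unmodified* `Apply` *algorithm takes time $O((nm)^e)$.*

*Proof.* Functions over a node that is not large can be converted to and from truth tables in time $2^{O(k)}$, by Lemma 2. For constant $k$, `Apply` itself handles them in constant time. We may therefore assume that the root is large.

No node has two large children, since the left one would have more than $r$ variables on its right. The large nodes thus form a path. Along it, $\mathbf R_v$ takes at most $r+1$ values, and nodes with the same value have the same blocks. Define
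$$\mathcal C(f)=\{(\mathbf R_v,\ f|\mathbf a): v\text{ is large and }\mathbf a\text{ instantiates }\mathbf L_v\}.$$

Fix a value $\mathbf R$. Regard each corresponding $f|\mathbf a$ as a word of labels, with one position for each instantiation of all variables outside $\mathbf R$. Applying $\mathbf h$ to this word gives the truth table of the view $(f|\mathbf a)^{\mathbf h}$. There are at most $4n$ views in total. Lemma 7(a) bounds the number of words by $(4n)^{e(\sigma)}$, where $\sigma$ is the common profile. Hence
$$|\mathcal C(f)|=O_r(n^e).\tag{3}$$

For (a), take a prefix $\mathbf P$ of the variable order. Let $v$ be the deepest large node with $\mathbf L_v\subseteq\mathbf P$. If $v$ has a large child, that child is $v^r$, and $\mathbf P\setminus\mathbf L_v$ lies within $\mathbf V_{v^l}$. Otherwise, at most $2k+r$ variables lie outside $\mathbf L_v$. In both cases $|\mathbf P\setminus\mathbf L_v|\le3k$. Every OBDD node therefore arises from a function in $\mathcal C(f)$ by fixing the first $j\le3k$ variables on which that function depends. There are at most $2^{3k+1}|\mathcal C(f)|$ such nodes.

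For (b), let $\mathbf a$ instantiate $\mathbf L_v$. Let $\mathcal A(v,\mathbf a)$ consist of all Boolean combinations of the functions $f|\mathbf{az}$ and $g|\mathbf{az}$, where $\mathbf z$ ranges over instantiations of $\mathbf R_v$. For internal $v$ and $p\in\mathcal A(v,\mathbf a)$, we have
$$p|\mathbf x\in\mathcal A(v^r,\mathbf{ax}),\qquad p^h=\bigwedge_{\mathbf y}\big(p|\mathbf y\Leftrightarrow h(\mathbf y)\big)\in\mathcal A(v^l,\mathbf a),\tag{4}$$
where $\mathbf x$ and $\mathbf y$ instantiate $\mathbf V_{v^l}$ and $\mathbf V_{v^r}$.

We claim that the operands of any call at $v$ lie in a common set $\mathcal A(v,\mathbf a)$. The initial operands lie in the set of the root. By (4), the primes of a call lie in $\mathcal A(v^l,\mathbf a)$, and so do all their Boolean combinations, including those formed during compression. Two subs are combined only if their primes share a model $\mathbf x$, in which case both lie in $\mathcal A(v^r,\mathbf{ax})$. Finally, if both operands depend on the variables of one child only, then (4) moves them to a common set of that child. This covers skipped nodes and proves the claim.

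For large $v$, the set $\mathcal A(v,\mathbf a)$ has at most $2^{r+1}$ generators, and hence $O_r(1)$ members. It is determined by one member of $\mathcal C(f)$ and one of $\mathcal C(g)$. By (3), there are $O_r((nm)^e)$ distinct calls at large nodes, and caching expands each only once.

A partition at a large node has at most $2^k$ elements if the left child is not large, and at most $2^{2^r}$ otherwise. Each expanded call thus makes $O_r(4^k)$ further calls. Those at nodes that are not large are handled as in the first paragraph. ∎

### A Matching Lower Bound

Let $\mathcal T$ be a class of overhang at most $r$ that contains arbitrarily large vtrees. A profile is *recurrent* if it belongs to nodes with arbitrarily many variables in $\mathcal T$. The empty profile is recurrent. The entries of a recurrent profile sum to at most $r$, so there are finitely many such profiles. Let $e(\mathcal T)$ be the largest of their exponents.

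**Theorem 10.** *Let $\mathcal T$ have bounded overhang and contain arbitrarily large vtrees, and let $e=e(\mathcal T)$. On $\mathcal T$,* `Apply` *takes time $O((nm)^e)$ on inputs of sizes $n$ and $m$, and functions of size $n$ have left-to-right OBDDs of size $O(n^e)$.*

*Conversely, for every $\varepsilon>0$ and all sufficiently large $n,m$, some vtree in $\mathcal T$ has functions $f,g$ of sizes at most $n,m$ with*
$$\operatorname{size}(f\wedge g)\ge(nm)^{e-\varepsilon},$$
*where the left-to-right OBDD of $f$ has size at least $n^{e-\varepsilon}$.*

*Proof.* Let $r$ bound the overhang. Nodes with more than $r$ variables have finitely many profiles. We can therefore choose $k\ge\max(r,1)$ so that every node with more than $k$ variables has a recurrent profile. Theorem 9 gives the upper bounds.

*The vtree.* Take a recurrent profile of exponent $e$, and a node $v$ with this profile and very many variables. Follow the path of large nodes down from $v$. Each step loses at most $k$ variables, the last node has at most $2k$, and at most $r$ steps go left. We can thus obtain as many right steps as we need.

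Keep one variable from the left child at each right step, keep $\mathbf R=\mathbf R_v$, and prune everything else. What remains is a right-linear *chain*, with the blocks of $v$ attached above it.

*The functions.* Take sets $S,S'$ from Lemma 7(b), with parameters $q,q'$ and error $\varepsilon/2$; we may assume $\varepsilon<1$. Place the following variables along the chain, in order:

- $\mathbf X$ and $\mathbf X'$, encoding words of the respective lengths, label by label;
- a switch $Q$;
- binary positions $\mathbf I$ and $\mathbf I'$ in the two words;
- a copy $\mathbf R'$ of $\mathbf R$.

Let $F(\mathbf X,\mathbf I,\mathbf R)$ be the label at position $\mathbf I$ of the word $\mathbf X$, evaluated at $\mathbf R$. Let it be false if the word is not in $S$ or the position is invalid. Define $F'(\mathbf X',\mathbf I',\mathbf R)$ from $S'$ in the same way, and put
$$f=\mathrm{ite}(Q,\ F,\ [\mathbf R=\mathbf R']),\qquad g=\mathrm{ite}(Q,\ [\mathbf R=\mathbf R'],\ F').$$

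*The inputs are small.* For $f$, prune $\mathbf X'$ and $\mathbf I'$. The nodes above the chain have $O(1)$ views, each with $O(1)$ elements. In the chain, the views are obtained from the $O(1)$ functions $f^{\mathbf h}$ by fixing a prefix of the variables. For $\mathbf x\in S$ and a valid position $\mathbf i$, the value $F^{\mathbf h}(\mathbf x,\mathbf i)$ is bit $\mathbf i$ of $\mathbf x^{\mathbf h}$. In all other cases it is the constant $\bot^{\mathbf h}$.

Fix $\mathbf h$ and a prefix of $\mathbf X$. All instantiations with no completion in $S$ give the same view. For any other instantiation, the view is determined by three pieces of information:

- the label counts in the current interval, which have $q^{O(1)}$ possibilities;
- the bits of the unfinished label, which have $O(1)$ possibilities;
- the bits $\varphi^{\mathbf h}$ of the finished labels, which form a prefix of a word in $S^{\mathbf h}$.

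This gives $2^qq^{O(1)}$ views per node. The $O(\log q)$ chain variables after $\mathbf X$ contribute another factor $q^{O(1)}$. The chain has $O(q)$ nodes, and its partitions have at most two elements. Hence $\operatorname{size}(f)\le2^qq^{O(1)}$. The same argument bounds $\operatorname{size}(g)$ in terms of $q'$.

*The output is large.* We have $f\wedge g=[\mathbf R=\mathbf R']\wedge\mathrm{ite}(Q,F,F')$, and so
$$G:=\exists\mathbf R\,(f\wedge g)=\mathrm{ite}\big(Q,\ F(\mathbf X,\mathbf I,\mathbf R'),\ F'(\mathbf X',\mathbf I',\mathbf R')\big).$$
If there are no blocks, then $G=f\wedge g$. Otherwise, $\neg G$ is the view of $f\wedge g$ at the top of the chain for $\mathbf h=(\bot,\top,\dots,\top)$.

Distinct pairs $(\mathbf x,\mathbf x')\in S\times S'$ give distinct functions $G|\mathbf x\mathbf x'$, because the remaining variables can select any value of any label in either word. Thus $f\wedge g$ has at least $|S||S'|$ views, and its size is at least $|S||S'|/4$. Likewise, the functions $f|\mathbf x$ for $\mathbf x\in S$ are distinct, so the left-to-right OBDD of $f$ has at least $|S|$ nodes.

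Choose $q=\log n-O(\log\log n)$ and $q'=\log m-O(\log\log m)$ so that the input sizes are at most $n$ and $m$. For large $n,m$, we have $|S|\ge2n^{e-\varepsilon}$ and $|S'|\ge2m^{e-\varepsilon}$. ∎

## Succinctness or a Polytime Apply?

We can now classify all classes of vtrees.

| Class of vtrees | Optimal exponent of `Apply` | Conditioning and singleton forgetting | Worst-case OBDD size for SDD size $n$ |
|---|---|---|---|
| Bounded | $1$ | polytime | $O(n)$ |
| Not bounded, but of bounded overhang | $e=e(\mathcal T)\ge2.465\ldots$ | polytime | $O(n^e)$, with optimal exponent for the left-to-right order |
| Unbounded overhang | no polynomial bound | no polynomial bound | superpolynomial, even under the best order |

*Table 1: Reduced SDDs on a class $\mathcal T$ of vtrees. The negative entries concern output size.*

**Theorem 11.** *Table 1 is correct for every class containing arbitrarily large vtrees. In particular, such a class has a polytime* `Apply` *if and only if its reduced SDDs have equivalent OBDDs of polynomial size.*

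*Proof.* A node with a nonempty profile lies in a left subtree. A bounded class therefore has bounded overhang, and its only recurrent profile is empty. Hence its exponent is 1.

A class that is not bounded has arbitrarily large left children. If its overhang is bounded, some nonempty profile is then recurrent, and Lemma 8 gives $e(\mathcal T)\ge c(4)$.

The entries for `Apply` and OBDD size now follow from Theorems 6 and 10. The other transformations are treated in the appendix. ∎

Consider the vtrees $(\mathbf X,\mathbf Z)$ that are right-linear on $\mathbf X$ and have a fixed number of variables in $\mathbf Z$. Their only nonempty recurrent profile is $(|\mathbf Z|)$. For $|\mathbf Z|=1,2,3$, Lemma 8 gives the exponents
$$2.465\ldots,\qquad11.859\ldots,\qquad216.9\ldots.$$
Bova (2016) showed that reducing an SDD can increase its size exponentially on the first of these classes. That class nevertheless has a polytime `Apply`. An exponential blowup under reduction therefore does not imply one under `Apply` on the same vtrees.

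So far we have measured time against the sizes of the operands, which may mention few of the variables. One may also allow time polynomial in the size of the whole vtree. The boundary then moves by a logarithm.

**Theorem 12.** *On a class of vtrees, two reduced SDDs can be combined in time polynomial in their sizes and in the number $N\ge2$ of vtree variables if and only if there is a constant $r$ such that every node of every vtree in the class satisfies*
$$|\mathbf V_v|\le r\log N\quad\text{or}\quad|\mathbf R_v|\le r.$$

*Proof.* If the condition holds for an integer $r\ge1$, use Theorem 9 with $k=\lfloor r\log N\rfloor$ and $e=2^{2^r}$.

Otherwise, for every $t\ge1$, some vtree has a node with $|\mathbf V_v|>16\cdot2^t\log N$ and $|\mathbf R_v|>16\cdot2^t$. In particular, $t\le\log N$. Apply Theorem 3 with $b=\lceil\log N\rceil$. The input has size $N^{O(1)}$, with an exponent independent of $t$, and the output has size at least $N^{2^t}/8$. Since $t$ is arbitrary, no polynomial bounds the output. ∎

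## Conclusions

When the vtree is held fixed, overhang determines whether reduced SDDs have a polytime `Apply`. Bounded vtrees are exactly those that retain the $O(nm)$ bound, and the next possible exponent is $2.465\ldots$. Across all tractable classes, the exponent of `Apply` equals the exponent of the largest saving over left-to-right OBDDs.

These are worst-case results, so they are consistent with the good practical performance reported by Van den Broeck and Darwiche (2014). They do not address compilers that change the vtree during an operation. For profiles with several blocks, the exponent is characterized by (2), but we do not know a closed form.

## Appendix: Conditioning and Forgetting

We complete the proof of Theorem 11.

*Bounded overhang.* Choose constants $k,r,e$ as in the proof of Theorem 10. Every partition has $O(1)$ elements, and we may assume that the root is large.

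For any function $p$, each SDD node with a large home is one of $O(1)$ views of a member of $\mathcal C(p)$. Every other node lies in a sub-SDD of constant size, which either is the whole SDD or hangs from a node with a large home. Hence $\operatorname{size}(p)=O(|\mathcal C(p)|)$.

For a consistent term $\tau$, every member of $\mathcal C(p|\tau)$ arises by conditioning a member of $\mathcal C(p)$ on $\tau$. By (3),
$$\operatorname{size}(p|\tau)=O(\operatorname{size}(p)^e).$$

To condition $f$, process its nodes from the bottom up. For a node $p$ with elements $(p_i,s_i)$, compute
$$p|\tau=\bigvee_i\,(p_i|\tau)\wedge(s_i|\tau).$$
This takes a constant number of `Apply` calls, starting from operands of size $O(\operatorname{size}(f)^e)$. Conditioning is thus polytime. Forgetting one variable takes two conditionings and a disjunction.

*Unbounded overhang.* Theorem 6(a) covers conditioning. For forgetting, take a node $v$ attaining a large overhang $k$, and let $X$ be its leftmost variable. Apply Theorem 3 to $v$ with $X$ pruned, taking $b=1$ and $t$ as large as possible. We obtain $f$ and $\ell$ over variables to the right of $X$, with $\operatorname{size}(f)=k^{O(1)}$ and $\operatorname{size}(f\wedge\ell)=2^{\Omega(k)}$.

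Let $f^*=\mathrm{ite}(X,\neg f,\neg\ell)$, and prune the variables to the left of $X$. Then $X$ belongs to no block. Each view of $f^*$ is therefore $p$, $p'$ or $\mathrm{ite}(X,p,p')$, for views $p$ of $\neg f$ and $p'$ of $\neg\ell$. By Lemma 1(c), $f^*$ has size $k^{O(1)}$, while $\exists X\,f^*=\neg(f\wedge\ell)$ has size $2^{\Omega(k)}$. ∎
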